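\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\db}{\mathbf{db}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\rep}{\mathbf{r}}
\newcommand{\sep}{\mathbf{s}}
\newcommand{\tep}{\mathbf{t}}
\newcommand{\block}{\mathbf{b}}
\newcommand{\key}{\mathsf{key}}
\newcommand{\vars}{\mathsf{vars}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\reg}{\mathsf{reg}}
\newcommand{\ans}{\mathsf{ans}}
\newcommand{\Cert}{\mathsf{Cert}}
\newcommand{\Conn}{\mathsf{Conn}}
\newcommand{\Path}{\mathsf{Path}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Pass}{\mathsf{Pass}}
\newcommand{\Adom}{\mathsf{Adom}}
\newcommand{\cqa}[1]{\mathsf{CERTAINTY}(#1)}
\newcommand{\sjf}{\mathsf{sjfBCQ}}
\newcommand{\ssd}{\mathit{SymStratDatalog}}
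\newcommand{\coNP}{\mathbf{coNP}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\att}{\rightsquigarrow}
\newcommand{\myparagraph}[1]{\smallskip\noindent\textbf{#1}.}

\title{Consistent Query Answering for Primary Keys and\\
Self-Join-Free Conjunctive Queries:\\
A Short Proof of the Logspace Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a Boolean query $q$, the problem $\cqa{q}$ asks whether $q$ holds in all repairs of a database whose primary keys may be violated. Koutris and Wijsen proved a dichotomy for self-join-free Boolean conjunctive queries. If the attack graph of $q$ has a strong cycle, the problem is $\coNP$-complete. Otherwise it is expressible in symmetric stratified Datalog with a minimum operator, and hence is in $\LL$. We give a short, self-contained proof of this theorem. Each strong component of the attack graph is handled in one step, by a test that compares two undirected reachability sets. The query is never transformed, and no directed cycles are searched for in the data. The proof also shows that the minimum operator is unnecessary.
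\end{abstract}

\section{Motivation}\label{sec:motivation}

A database that violates its primary keys can be repaired by keeping one tuple for each key value. \emph{Consistent query answering} (CQA) accepts a Boolean query $q$ only if it is true however these choices are made. For fixed $q$, this decision problem is called $\cqa{q}$. We consider queries in $\sjf$, the class of self-join-free Boolean conjunctive queries.

Koutris and Wijsen~\cite{KW17} showed that each such problem is in $\mathbf{P}$ or $\coNP$-complete. They later placed the tractable cases in $\ssd^{\min}$, which is symmetric stratified Datalog with an operator for selecting minima, and thereby in logspace~\cite{KW19,KW21}. The proof in~\cite{KW19} has several stages. It saturates the query with new consistent relations and finds a cycle in an auxiliary graph on the atoms. It characterizes a maximal ``garbage set'' of facts for that cycle. It computes this set by relating long directed cycles in a quotient of the data to chordless cycles in a further graph. Finally, it contracts the cycle to a new atom, checks that no strong attack cycle has appeared, and starts again.

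The proof in this paper needs none of these stages. It rests on one property of families of sets of facts, which we call being \emph{guided}, and on an elementary criterion for when every repair includes a member of a guided family. The resulting program makes no use of an order on the constants.

\begin{definition}
We say that $\cqa{q}$ is \emph{expressible} in a query language if some Boolean query of that language is true in exactly those databases all of whose repairs satisfy $q$.
\end{definition}

\begin{theorem}\label{the:dichotomy}
If $q\in\sjf$, then $\cqa{q}$ is $\coNP$-complete or expressible in $\ssd$, and in the latter case it is in $\LL$.
\end{theorem}

Since $\ssd$ is a fragment of $\ssd^{\min}$, this implies the dichotomy of~\cite{KW19}. We prove it with the same syntactic criterion separating the two cases (Theorem~\ref{the:main}). The only nontrivial results taken without proof are that undirected reachability is in $\LL$~\cite{Rei08} and that graph 3-colorability is $\mathbf{NP}$-complete~\cite{GJS76}.

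\myparagraph{Organization}
Sections~\ref{sec:related} and~\ref{sec:prelim} cover earlier work and definitions. Section~\ref{sec:outline} states the main theorem and explains the idea of the proof. Section~\ref{sec:guided} passes from queries to guided families, Section~\ref{sec:probes} proves the criterion for such families, and Section~\ref{sec:datalog} expresses it in Datalog. Appendix~\ref{app:notation} lists the notation. The other appendices prove the ingredients that were already known, including the lower bound.

\section{Related Work}\label{sec:related}

CQA was introduced in~\cite{ABC99}. Its study for primary keys and self-join-free conjunctive queries began with Fuxman and Miller~\cite{FM07}, and attack graphs were introduced by Wijsen~\cite{Wij10}. The theorem that we reprove is the main result of~\cite{KW19}. The journal version~\cite{KW21} also states it with an aggregation operator. Hannula~\cite{Han26} has recently studied the combined complexity of CQA, whereas our queries are fixed.

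We keep several ideas of Koutris and Wijsen. One is to begin with an initial strong component of the attack graph. Lemma~\ref{lem:reify} is a variant of~\cite[Lemma~4.4]{KW17}, proved by their exchange argument for frugal repairs. The closure argument in Lemma~\ref{lem:guided} is related to their proof that $\mathsf{M}$-graphs have cycles, and the greedy repair in Lemma~\ref{lem:isolate} resembles the way they enlarge garbage sets~\cite{KW19}. The lower bound is due to~\cite{KW17}, which builds on~\cite{KP12,Wij13}. Like~\cite{KW19}, we have nothing to add to it, and we include a proof only for completeness.

The closest alternative treatment of the tractable cases is by Figueira, Padmanabha, Segoufin, and Sirangelo~\cite{FPSS23}. They give a simple polynomial-time fixpoint algorithm on sets of boundedly many facts. They note that its correctness proof is arguably as complex as that of Koutris and Wijsen, and that it does not directly give the logspace bound. Their proof groups atoms that determine each other, and follows a solution of the query as single facts of a minimal repair are switched. Both ideas, as well as that of remembering only boundedly many facts, have counterparts below. The new ingredient here is Lemma~\ref{lem:criterion}, which replaces a fixpoint computation by undirected reachability tests.

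Finally, two distinct members of a guided family either involve no common block or exclude each other. In work on the Lov\'asz local lemma, systems of events with this property are called \emph{extremal}~\cite{KS11,GJL19}. We use no result from that area.

\section{Preliminaries}\label{sec:prelim}

The framework is that of~\cite{KW19}.

\myparagraph{Atoms and facts}
An \emph{atom} $F=R(\underline{\vec x},\vec y)$ has variables or constants as arguments. The underlined positions form the primary key of the relation name $R$. The variables in $\vec x$ form the set $\key(F)$, and all variables of $F$ form the set $\vars(F)$. A \emph{fact} is an atom without variables. Facts are \emph{key-equal}, written $A\sim B$, if they share their relation name and their primary-key value. A set of facts is \emph{consistent} if no two of its elements are key-equal.

\myparagraph{Databases, blocks, and repairs}
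Each relation name has \emph{mode} $\mathsf c$ or $\mathsf i$. A \emph{database} $\db$ is a finite set of facts in which the relations of mode $\mathsf c$ are consistent. Its \emph{blocks} are the classes of $\sim$. A \emph{repair} is a subset with exactly one fact from each block. Every consistent subset of $\db$ extends to a repair. We say that two sets \emph{meet} if they intersect.

\myparagraph{Queries}
A query $q\in\sjf$ is a finite set of atoms with pairwise distinct relation names. Its variables form the set $\vars(q)$, and its atoms of mode $\mathsf c$ form the set $q^{\mathsf{cons}}$. A \emph{valuation} $\theta$ over a set of variables maps them to constants, and $\theta(q)$ is the result of substituting accordingly. A set of facts \emph{satisfies} $q$ if it includes $\theta(q)$ for some valuation $\theta$ over $\vars(q)$. The problem $\cqa{q}$ asks whether all repairs of a given database satisfy $q$.

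\myparagraph{Closures}
A set $Z$ of variables is \emph{closed under} an atom $F$ if $\key(F)\subseteq Z$ implies $\vars(F)\subseteq Z$. For $p\subseteq q$, let $\cl_p(X)$ be the least superset of $X$ that is closed under all atoms of $p$. This is the usual closure under the functional dependencies $\key(F)\to\vars(F)$ with $F\in p$. For valuations $\theta,\mu$ over $\vars(q)$, applying one dependency at a time shows:
\begin{equation}\label{eq:agree}
\text{if $\theta(p)\cup\mu(p)$ is consistent and $\theta,\mu$ agree on $X$, then they agree on $\cl_p(X)$.}
\end{equation}

\myparagraph{Attack graph}
For $F\in q$, let $F^{+}=\cl_{(q\setminus\{F\})\cup q^{\mathsf{cons}}}(\key(F))$. The atom $F$ \emph{attacks} an atom $G\neq F$, written $F\att G$, if there is a sequence $F=F_0,F_1,\dots,F_\ell=G$ of atoms of $q$ in which any two consecutive atoms share a variable outside $F^{+}$. Such a sequence is a \emph{witness}. The attacks are the edges of the \emph{attack graph}, whose vertices are the atoms of $q$. The attack $F\att G$ is \emph{weak} if $\key(G)\subseteq\cl_q(\key(F))$, and \emph{strong} otherwise. A \emph{strong cycle} is a directed cycle containing a strong attack. The unrelated term \emph{strong component} has its usual meaning of a maximal strongly connected set of vertices.

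\myparagraph{Symmetric stratified Datalog}
A stratified Datalog program is \emph{linear} if no rule body has more than one atom whose predicate is defined in the stratum of that rule. It is \emph{symmetric} if, in addition, exchanging the head of a recursive rule with that body atom always gives a rule of the program~\cite{ELT07,KW19}. The language of these programs is $\ssd$.

\section{The Main Theorem and an Outline of its Proof}\label{sec:outline}

\begin{theorem}[Main Theorem]\label{the:main}
Let $q\in\sjf$.
\begin{itemize}
\item If the attack graph of $q$ has a strong cycle, then $\cqa{q}$ is $\coNP$-complete.
\item If it has no strong cycle, then $\cqa{q}$ is expressible in $\ssd$ and is in $\LL$.
\end{itemize}
\end{theorem}

We illustrate the second item with the query $\{R(\underline x,y),S(\underline y,x)\}$. Take a connected bipartite graph, and store each edge $ab$ as the two facts $R(\underline a,b)$ and $S(\underline b,a)$. In a repair, each vertex selects an incident edge, and the query holds if some edge is selected by both endpoints. This happens in every repair exactly when the graph is a tree.

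Here is an indirect way to recognize trees. Take a path $a,b,a'$. Fix the selections $R(\underline a,b)$ and $S(\underline b,a')$, and discard all edges that conflict with either of them. Call the remaining connected piece around the edge $a'b$ the \emph{region}. No edge at $a$ survives, so the fact $R(\underline a,b)$ occurs nowhere in the region. Now release this unused fact and recompute the region. It grows precisely when the path $a,b,a'$ lies on a cycle.

The same test works for every query without a strong cycle. We fix some facts of one match of the query, except that one of them may be replaced by a key-equal fact. The region around that fact must be nonempty, and it must not grow when the unused facts are released. Section~\ref{sec:probes} shows that this is necessary and sufficient.

The test is applied once for each strong component of the attack graph, from the last component to the first. The matches considered for a component are those for which the later components are already known to hold in every repair. Section~\ref{sec:guided} justifies this.

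\section{Guided Families}\label{sec:guided}

\begin{definition}\label{def:guided}
A \emph{family} in a database $\db$ is a set $W$ of nonempty consistent subsets of $\db$, called its \emph{members}.
\begin{itemize}
\item $W$ is \emph{unavoidable} if every repair of $\db$ includes a member of $W$.
\item $W$ is \emph{guided} if, for every nonempty proper subset $T$ of a member, some block is disjoint from $T$ and meets every member that includes $T$.
\end{itemize}
\end{definition}

Informally, knowing part of a member of a guided family tells us which block to inspect next.

Fix $q\in\sjf$. List the strong components of its attack graph as $S_1,\dots,S_m$, so that no attack goes from a later component to an earlier one. Put $q_i=S_1\cup\dots\cup S_i$, with $q_0=\emptyset$.

\begin{definition}\label{def:cert}
Let $\db$ be a database. For $0\le i\le m$, let $\Cert_i$ be the set of valuations $\mu$ over $\vars(q_i)$ such that $\mu(q_i)\subseteq\db$ and every repair of $\db$ satisfies $\mu(q\setminus q_i)$. For $i\ge1$ and a valuation $\theta$ over $\vars(q_{i-1})$, define the family
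\[
W_{i,\theta}=\{\mu(S_i)\mid \mu\in\Cert_i\text{ and $\mu$ extends $\theta$}\}.
\]
\end{definition}

Thus $\Cert_m$ consists of the valuations that map $q$ into $\db$, and $\Cert_0$ is nonempty exactly when all repairs satisfy $q$. To go from $\Cert_i$ to $\Cert_{i-1}$, we use the following variant of a lemma of~\cite{KW17}. Appendix~\ref{app:guided} gives its short proof.

\begin{lemma}\label{lem:reify}
Let $p\subseteq q$ be such that no atom of $q\setminus p$ attacks an atom of $p$. Let $\bd$ be a database in which the relations named in $p$ are consistent. If all repairs of $\bd$ satisfy $q$, then there is a single valuation $\mu$ over $\vars(p)$ such that all repairs of $\bd$ satisfy $\mu(q)$.
\end{lemma}

\begin{lemma}\label{lem:step}
For $1\le i\le m$, a valuation $\theta$ over $\vars(q_{i-1})$ is in $\Cert_{i-1}$ if and only if $W_{i,\theta}$ is unavoidable.
\end{lemma}
\begin{proof}
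Suppose that $W_{i,\theta}$ is unavoidable. Then it is nonempty, so $\theta(q_{i-1})\subseteq\db$. Every repair includes $\mu(S_i)$ for some $\mu\in\Cert_i$ extending $\theta$, and it also satisfies $\mu(q\setminus q_i)$. Hence it satisfies $\theta(q\setminus q_{i-1})$.

Conversely, let $\theta\in\Cert_{i-1}$, and let $\rep$ be a repair of $\db$. Let $\bd\subseteq\db$ consist of the facts $\theta(q_{i-1})$, the relations of $\rep$ named in $S_i$, and the relations of $\db$ named in $q\setminus q_i$. Every repair of $\bd$ includes $\theta(q_{i-1})$, and coincides with some repair of $\db$ on the relations named in $q\setminus q_{i-1}$. So it satisfies $q$. Lemma~\ref{lem:reify}, with $p=q_i$, gives a valuation $\mu$ over $\vars(q_i)$ such that all repairs of $\bd$ satisfy $\mu(q)$. From $\mu(q_i)\subseteq\bd$ we get that $\mu$ extends $\theta$ and that $\mu(S_i)\subseteq\rep$. As $\bd$ and $\db$ have the same relations for $q\setminus q_i$, we also get $\mu\in\Cert_i$. So $\rep$ includes a member of $W_{i,\theta}$.
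\end{proof}

The absence of strong cycles is used only in the next lemma.

\begin{lemma}\label{lem:guided}
If the attack graph of $q$ has no strong cycle, then every family $W_{i,\theta}$ is guided.
\end{lemma}
\begin{proof}
A nonempty proper subset of a member has the form $T=\mu(p)$, where $\mu\in\Cert_i$ extends $\theta$ and $\emptyset\neq p\subsetneq S_i$. Let $Z=\cl_{q\setminus S_i}(\vars(p))$.

We claim that $\key(G)\subseteq Z$ for some $G\in S_i\setminus p$. If not, then $Z$ is closed under every atom of $q$. Each attack within $S_i$ lies on a cycle and is therefore weak. Following such attacks from an atom of $p$, we find that $Z$ includes the key of every atom of $S_i$, a contradiction.

The block of $\mu(G)$ is disjoint from $T$. Consider any member $\nu(S_i)\supseteq T$, where $\nu\in\Cert_i$ extends $\theta$. Then $\mu$ and $\nu$ agree on $\vars(p)$. Choose a repair $\rep$, and extend both valuations to $\vars(q)$ so that they map $q\setminus q_i$ into $\rep$. They coincide on $q_{i-1}$, so $\mu(q\setminus S_i)\cup\nu(q\setminus S_i)$ is consistent. By~\eqref{eq:agree} they agree on $Z$. Hence $\nu(G)$ lies in the block of $\mu(G)$.
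\end{proof}

\section{Probes}\label{sec:probes}

In this section the query plays no role. We fix a database $\db$ and a guided family $W$ in it.

Two members \emph{touch} if some block meets both. The terms \emph{connected} and \emph{component} refer to the undirected graph that this defines on $W$. A block \emph{meets} a subfamily if it meets one of its members. A member $e$ is \emph{compatible} with a set $Q$ of facts if $e\cup Q$ is consistent.

\subsection{Isolating a Member}

\begin{lemma}\label{lem:isolate}
Let $V\subseteq W$ be connected, and let $Q\subseteq\db$ be compatible with every member of $V$. For each $e\in V$, some repair includes $Q$ and $e$ but no other member of $V$.
\end{lemma}
\begin{proof}
First note that members $f,g$ that touch and are compatible must be equal. Otherwise $f\cap g$ is a nonempty proper subset of one of them. Some block disjoint from $f\cap g$ then meets both, so $f\cup g$ is inconsistent.

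List $V$ as $e=e_1,e_2,\dots$, so that each member after the first touches an earlier one. In every block that meets $V$, choose the fact of the first listed member that meets this block. The chosen facts together with $Q$ form a consistent set. Extend it to a repair $\rep$. Clearly $e_1\subseteq\rep$.

Suppose that $e_j\subseteq\rep$, and let $e_i$ be the first member that touches $e_j$. In each block that meets both, the chosen fact is that of $e_i$. So $e_i$ and $e_j$ are compatible, and hence $i=j$. Thus $e_j$ touches no earlier member, which means that $j=1$.
\end{proof}

\subsection{Characterizing Unavoidable Families}

\begin{definition}\label{def:probe}
Let $Q\subseteq\db$ be consistent and let $A\in Q$. The \emph{region} $\reg(Q,A)$ is the least subfamily of $W$ with the following property: a member compatible with $Q$ belongs to it whenever that member contains $A$ or touches a member of it. The set $Q^\circ$ of \emph{used facts} of $(Q,A)$ consists of $A$ and the facts of $Q$ that occur in a member of $\reg(Q,A)$.

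The pair $(Q,A)$ is a \emph{probe at} a member $e$ if $Q\setminus\{A\}\subseteq e$ and the block of $A$ meets $e$. The probe \emph{passes} if
\[
\reg(Q^\circ,A)=\reg(Q,A)\neq\emptyset.
\]
\end{definition}

A nonempty region is connected, because members containing $A$ touch each other. The inclusion $\reg(Q,A)\subseteq\reg(Q^\circ,A)$ always holds. Since the members of $\reg(Q,A)$ are compatible with $Q$, we also have:
\begin{equation}\label{eq:used}
\text{a fact of $Q$ whose block meets $\reg(Q,A)$ belongs to $Q^\circ$.}
\end{equation}

\begin{example}
The running example of~\cite{KW19} is the query $\{R(\underline x,y),S(\underline y,z),T(\underline z,x)\}$, on the database formed by its four matches $a_1b_1c_1$, $a_1b_2c_1$, $a_1b_2c_2$, and $a_2b_2c_1$. These matches form a connected guided family. Take $A=T(\underline{c_1},a_2)$ and $Q=\{R(\underline{a_1},b_1),A\}$, which gives a probe at $a_1b_1c_1$. Its region contains only $a_2b_2c_1$, so $Q^\circ=\{A\}$. But $\reg(Q^\circ,A)$ also contains $a_1b_2c_2$, so the probe fails. Indeed, the six facts along the cycle $a_1,b_1,c_1,a_2,b_2,c_2$ form a repair that falsifies the query.
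\end{example}

\begin{lemma}\label{lem:criterion}
A guided family is unavoidable if and only if it has a component $K$ such that every probe at a member of $K$ passes.
\end{lemma}
\begin{proof}
No block meets two components, so repairs that avoid the individual components can be combined into one that avoids them all. It therefore suffices to show that a component $K$ is unavoidable exactly when all probes at its members pass.

\myparagraph{If $K$ is unavoidable, then the probes pass}
Let $(Q,A)$ be a probe at $e\in K$, and put $V=\reg(Q,A)$. By Lemma~\ref{lem:isolate}, some repair includes $e$ and no other member of $K$. Change its choice in the block of $A$ to $A$, and call the result $\sep$. Then $Q\subseteq\sep$. Moreover, every member of $K$ included in $\sep$ contains $A$. Indeed, one that did not would miss the block of $A$. It would then be included in the original repair and so be equal to $e$, although $e$ meets that block.

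We claim that \emph{every repair $\rep\supseteq Q^\circ$ includes a member of $V$}. Let $\tep$ be the repair that agrees with $\rep$ on the blocks meeting $V$, and with $\sep$ on all other blocks. By~\eqref{eq:used}, $Q\subseteq\tep$. Since $K$ is unavoidable, $\tep$ includes some $f\in K$, and $f$ is compatible with $Q$. Either $f$ touches a member of $V$, or $f\subseteq\sep$ and hence $A\in f$. In both cases $f\in V$, and consequently $f\subseteq\rep$. This proves the claim.

In particular, $V\neq\emptyset$. Now let $f\in\reg(Q^\circ,A)$. By Lemma~\ref{lem:isolate}, some repair includes $Q^\circ$ and no member of $\reg(Q^\circ,A)$ other than $f$. By the claim it includes a member of $V\subseteq\reg(Q^\circ,A)$. So $f\in V$, and the probe passes.

\myparagraph{If the probes pass, then $K$ is unavoidable}
Suppose that a repair $\rep$ includes no member of $K$. For $A\in P\subseteq\rep$, the \emph{traces} of $(P,A)$ are the sets $f\cap P$ with $f\in\reg(P,A)$. Call $(P,A)$ a \emph{position} if $\reg(P,A)\subseteq K$, the traces are totally ordered by inclusion, and $P$ itself is a trace. A block is \emph{free} in this position if it meets $\reg(P,A)$ but not $P$.

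Positions exist. If $A\in\rep$ lies in a block that meets $K$, then $(\{A\},A)$ is a probe at a member of $K$. Its region is therefore nonempty, and it is a position.

Choose a position $(P,A)$ with the fewest free blocks, and put $V=\reg(P,A)$. Let $e\in V$ have trace $P$, and let $f\in V$ have the smallest nonempty trace $T$. Since $T\subseteq\rep$ and $f\not\subseteq\rep$, the set $T$ is a proper subset of $f$. As the family is guided, some block $\block$ is disjoint from $T$ and meets every member including $T$. Thus
\begin{equation}\label{eq:next}
\text{$\block$ meets every member of $V$ that meets $P$.}
\end{equation}
The block $\block$ is free: it meets $f$, so a fact of $P$ in $\block$ would lie in $f\cap P=T$.

Let $B$ be the fact of $\rep$ in $\block$, and put $Q=P\cup\{B\}$. Then $(Q,B)$ is a probe at $e$, so it passes. Put $V'=\reg(Q,B)=\reg(Q^\circ,B)\neq\emptyset$. The members of $V'$ are compatible with $P$, and those containing $B$ touch $e$. Hence $V'\subseteq V$.

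By~\eqref{eq:next}, a member $g\in V'$ that meets $P$ contains $B$. So $g\cap Q^\circ=g\cap Q$ is either empty or equal to $(g\cap P)\cup\{B\}$. The traces of $(Q^\circ,B)$ are therefore totally ordered. Their union is $Q^\circ$, which is thus the largest trace. This shows that $(Q^\circ,B)$ is a position.

A free block of this position meets $V'\subseteq V$, and by~\eqref{eq:used} it does not meet $Q$. It is therefore a free block of $(P,A)$ other than $\block$. This contradicts the choice of $(P,A)$.
\end{proof}

\section{Rewriting in Symmetric Stratified Datalog}\label{sec:datalog}

Call a relation that depends on the input database \emph{definable} if it can be obtained from the database relations by a fixed finite sequence of the following operations:
\begin{enumerate}
\item first-order definition, with equality and constants, over the active domain;
\item given a relation $E(\vec z,\vec x,\vec y)$ that is symmetric in $\vec x$ and $\vec y$, forming its transitive closure for each value of the parameters $\vec z$.
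\end{enumerate}
The next lemma is routine and is proved in Appendix~\ref{app:datalog}.

\begin{lemma}\label{lem:definable}
Every definable relation is computed by a program in $\ssd$, and is computable in logarithmic space.
\end{lemma}

We identify a valuation over a fixed set of variables, and likewise a fact with a given relation name, with a tuple of constants.

\begin{lemma}\label{lem:cert}
If the attack graph of $q\in\sjf$ has no strong cycle, then $\Cert_i$ is definable for $0\le i\le m$.
\end{lemma}
\begin{proof}
We use downward induction on $i$. The relation $\Cert_m$ is defined by the conjunction of the atoms of $q$. Assume that $\Cert_i$ is definable, with $i\ge 1$.

Let $\mu,\nu,\nu'$ range over $\Cert_i$, and write $\mu\equiv\nu$ if $\mu$ and $\nu$ agree on $\vars(q_{i-1})$. If $\mu$ extends $\theta$, then the members of $W_{i,\theta}$ are the sets $\nu(S_i)$ with $\nu\equiv\mu$. The probes at $\mu(S_i)$ are the pairs
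\[
(\mu(p)\cup\{A\},A)\qquad\text{with } G\in S_i,\quad p\subseteq S_i\setminus\{G\},\quad A\in\db,\quad A\sim\mu(G).
\]
The number of choices for $(G,p)$ depends only on $q$. Touching and compatibility are Boolean combinations of equalities. So the following relations are definable.
\begin{itemize}
\item $\Conn(\mu,\nu)$ is the transitive closure of ``$\mu\equiv\nu$, and $\mu(S_i)$ touches $\nu(S_i)$.'' It describes the components.
\item $\Path_{G,p}(\mu,A,\nu',\nu)$ is the transitive closure, with parameters $(\mu,A)$, of ``$\nu'\equiv\nu\equiv\mu$, and $\nu'(S_i)$ and $\nu(S_i)$ touch and are both compatible with $\mu(p)\cup\{A\}$.''
\item $\Reg_{G,p}(\mu,A,\nu)$ is $\exists\nu'\,(\nu'(G)=A\land\Path_{G,p}(\mu,A,\nu',\nu))$. Since every member touches itself, this describes the region of the probe.
\item $\Pass_{G,p}(\mu,A)$ says that the probe passes. Its used facts are $\mu(p')\cup\{A\}$, where $p'$ is the set of $F\in p$ satisfying $\exists\nu\,(\Reg_{G,p}(\mu,A,\nu)\land\nu(F)=\mu(F))$. So we take a disjunction, over all $p'\subseteq p$, stating that $p'$ is this set and that $\Reg_{G,p'}(\mu,A,\cdot)$ and $\Reg_{G,p}(\mu,A,\cdot)$ are equal and nonempty.
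\end{itemize}
By Lemmas~\ref{lem:step}, \ref{lem:guided}, and~\ref{lem:criterion}, we have $\theta\in\Cert_{i-1}$ if and only if some $\mu\in\Cert_i$ extending $\theta$ satisfies
\[
\forall\nu\,\Bigl(\Conn(\mu,\nu)\rightarrow\bigwedge_{G,p}\forall A\in\db\;\bigl(A\sim\nu(G)\rightarrow\Pass_{G,p}(\nu,A)\bigr)\Bigr).
\]
Hence $\Cert_{i-1}$ is definable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
The first item is the lower bound of~\cite[Theorem~3.2]{KW17}, proved in Appendix~\ref{app:hard}. For the second item, recall that all repairs satisfy $q$ exactly when $\Cert_0$ is nonempty, and apply Lemmas~\ref{lem:cert} and~\ref{lem:definable}.
\end{proof}

Theorem~\ref{the:dichotomy} follows immediately.

\section{Conclusion}

For a self-join-free Boolean conjunctive query without strong attack cycles, each strong component of the attack graph gives rise to guided families. Whether such a family is unavoidable can be decided by comparing undirected reachability sets. This yields the logspace dichotomy of Koutris and Wijsen, with a rewriting that needs neither an order nor aggregation.

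Lemma~\ref{lem:criterion} does not mention queries. It would be interesting to know whether guided families also arise for natural classes of queries with self-joins, to which Section~\ref{sec:guided} does not apply.

\appendix

\section{Overview of Notation}\label{app:notation}

\begin{center}
\begin{tabular}{|l|l|}\hline
Notation & Meaning\\\hline\hline
$\cl_p(X)$, $F^+$ & closures of sets of variables (Section~\ref{sec:prelim})\\
$S_i$, $q_i$ & the $i$th strong component, and the union of the first $i$\\
$\Cert_i$ & matches of $q_i$ for which the rest of $q$ is certain (Definition~\ref{def:cert})\\
$W_{i,\theta}$ & images of $S_i$ under the extensions of $\theta$ in $\Cert_i$\\
$\reg(Q,A)$ & the region around $A$ when $Q$ is fixed (Definition~\ref{def:probe})\\
$Q^\circ$ & $A$ together with the facts of $Q$ that occur in the region\\\hline
\end{tabular}
\end{center}

\section{Proofs of Section~\ref{sec:guided}}\label{app:guided}

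\begin{proof}[Proof of Lemma~\ref{lem:reify}]
The argument follows~\cite{KW17}. For a repair $\rep$ of $\bd$, let $\ans(\rep)$ be the set of valuations $\mu$ over $\vars(p)$ such that $\rep$ satisfies $\mu(q)$. By hypothesis these sets are nonempty. We must show that they have a common element.

\myparagraph{Exchange step}
Let $\theta(q)\subseteq\rep$ and $F\in q$. Let $\rep'$ result from $\rep$ by replacing $\theta(F)$ with another fact of its block. We show that $\ans(\rep')\subseteq\ans(\rep)$.

The block has at least two facts, so $F\notin p$ and $F$ has mode $\mathsf i$. Let $\nu(q)\subseteq\rep'$. We may assume that $\nu(F)$ is the new fact, since otherwise $\nu(q)\subseteq\rep$. Then $\theta$ and $\nu$ agree on $\key(F)$, and both map $q\setminus\{F\}$ into $\rep$. By~\eqref{eq:agree} they agree on $F^+$.

Let $Y$ consist of $F$ and the atoms that it attacks. Then $Y\cap p=\emptyset$. Any variable shared by $Y$ and $q\setminus Y$ lies in $F^+$, for otherwise $F$ would attack an atom outside $Y$. So some valuation agrees with $\theta$ on $\vars(Y)$ and with $\nu$ on $\vars(q\setminus Y)$. It maps $q$ into $\rep$ and agrees with $\nu$ on $\vars(p)$, as required.

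\myparagraph{A least answer set}
Choose a repair $\rep$ with $\ans(\rep)$ minimal under inclusion, and let $\tep$ be any repair. Among the repairs $\sep$ with $\ans(\sep)=\ans(\rep)$, take one that shares the most facts with $\tep$. Suppose that $\theta(q)\subseteq\sep$ and $\theta(F)\notin\tep$ for some $\theta$ and $F$. Replace $\theta(F)$ with the key-equal fact of $\tep$. By the exchange step and minimality, the answer set is unchanged. Yet the new repair shares more facts with $\tep$, a contradiction. So $\theta(q)\subseteq\sep$ implies $\theta(q)\subseteq\tep$, and $\ans(\rep)=\ans(\sep)\subseteq\ans(\tep)$. Any element of $\ans(\rep)$ can serve as $\mu$.
\end{proof}

\section{Proofs of Section~\ref{sec:datalog}}

\subsection{Proof of Lemma~\ref{lem:definable}}\label{app:datalog}

\begin{proof}
Nonrecursive rules define the active domain $\Adom$. Equality is given by $\mathsf{Eq}(x,x)\leftarrow\Adom(x)$. A first-order formula is translated with one nonrecursive stratum per subformula, each variable being guarded by $\Adom$. A transitive closure is computed in a stratum of its own:
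\begin{align*}
\Path(\vec z,\vec x,\vec y)&\leftarrow E(\vec z,\vec x,\vec y)\\
\Path(\vec z,\vec x,\vec w)&\leftarrow \Path(\vec z,\vec x,\vec y),\ E(\vec z,\vec y,\vec w)\\
\Path(\vec z,\vec x,\vec y)&\leftarrow \Path(\vec z,\vec x,\vec w),\ E(\vec z,\vec y,\vec w)
\end{align*}
The third rule makes the stratum symmetric. It derives nothing new, because $E$ is symmetric.

Both operations are computable in logarithmic space, the second by~\cite{Rei08}. So is any fixed composition of them.
\end{proof}

\subsection{Proof of the First Item of Theorem~\ref{the:main}}\label{app:hard}

This subsection is a compact version of the argument in~\cite{KW17}, and the upper bound does not depend on it. Note that $F\att G$ implies $\vars(F)\not\subseteq F^+$ and $\vars(G)\not\subseteq F^+$. In particular, an attacking atom has mode~$\mathsf i$. Note also that $F^+$ is closed under every atom other than $F$.

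\begin{lemma}[\cite{KW17}]\label{lem:two}
If the attack graph of $q\in\sjf$ has a strong cycle, then there are atoms $F,G$ such that $F\att G\att F$ and the attack $F\att G$ is strong.
\end{lemma}
\begin{proof}
We first show:
\begin{equation}\label{eq:trans}
\text{if $F\att G\att H$ and $F\neq H$, then $F\att H$ or $G\att F$.}
\end{equation}
Call a variable \emph{reached} if it lies outside $G^+$ and occurs in $G$ or in an atom attacked by $G$. Suppose that $F$ does not attack $H$. Concatenating the two witnesses shows that $F^+$ contains a reached variable. Compute $F^+$ from $\key(F)$ by applying one atom at a time, and let $y$ be a reached variable obtained as early as possible. If $y\in\key(F)$, then $G\att F$. Otherwise $y$ is contributed by an atom $J$ whose key was obtained earlier. We have $J\neq G$, because $\vars(G)\not\subseteq F^+$. So $G\att J$, and $\key(J)\not\subseteq G^+$ because $y\notin G^+$. Then $\key(J)$ contains a reached variable, contradicting the choice of $y$. This proves~\eqref{eq:trans}.

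Now take a shortest strong cycle $H_0\att H_1\att\dots\att H_n=H_0$, with $H_0\att H_1$ strong, and suppose that $n\ge3$. An attack $H_1\att H_3$ would shorten the cycle, so $H_2\att H_1$ by~\eqref{eq:trans}. This attack lies on a cycle of length two, so it is weak by minimality. Minimality also excludes $H_1\att H_0$, so $H_0\att H_2$ by~\eqref{eq:trans}. This last attack is strong, since otherwise $\key(H_1)\subseteq\cl_q(\key(H_2))\subseteq\cl_q(\key(H_0))$. We obtain a shorter strong cycle, a contradiction.
\end{proof}

\begin{proof}[Proof of the first item of Theorem~\ref{the:main}]
The problem is in $\coNP$, since a falsifying repair can be guessed. We reduce 3-colorability to its complement. Take $F,G$ as in Lemma~\ref{lem:two}, and put
\[
Z_1=G^+,\qquad Z_2=F^+,\qquad Z_3=\cl_q(\key(F))\supseteq Z_2.
\]
Given a graph without isolated vertices, consider all triples $t=(v,c,\varepsilon)$ in which $\varepsilon$ is an edge, $v$ is an endpoint of $\varepsilon$, and $c$ is one of three colors. For each variable $x$, let $\theta_t(x)$ be the constant obtained from $t$ by blanking out coordinate $j$ for every $j$ with $x\in Z_j$. Let $\db=\bigcup_t\theta_t(q)$, which is computable in polynomial time.

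Say that a set $X$ of variables \emph{sees} coordinate $j$ if $X\not\subseteq Z_j$. Then $\theta_t$ and $\theta_{t'}$ agree on $X$ exactly when $t$ and $t'$ agree on the coordinates that $X$ sees.
\begin{itemize}
\item For $H\notin\{F,G\}$, each $Z_j$ is closed under $H$. So $\key(H)$ and $\vars(H)$ see the same coordinates, and the relation of $H$ is consistent. Since $F$ and $G$ have mode $\mathsf i$, the set $\db$ is a database.
\item The set $\vars(F)$ is included in $Z_3$, and it sees coordinates 1 and 2 because $G\att F\att G$. The set $\key(F)$ is included in $Z_2$, and it sees coordinate 1 because $Z_1$ is closed under $F$. So the blocks for $F$ correspond to the vertices $v$, and their facts to the pairs $(v,c)$.
\item The set $\key(G)$ is included in $Z_1$. It sees coordinate 3, and hence coordinate 2, because $F\att G$ is strong. The set $\vars(G)$ also sees coordinate 1, because $G\att F$. So the blocks for $G$ correspond to the pairs $(c,\varepsilon)$, and their facts to the triples.
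\end{itemize}
A repair thus amounts to a color $\chi(v)$ for each vertex $v$, together with an endpoint $w(c,\varepsilon)$ of $\varepsilon$ for each pair $(c,\varepsilon)$. We claim that it satisfies $q$ if and only if $\chi(w(c,\varepsilon))=c$ for some pair $(c,\varepsilon)$.

If there is such a pair, the repair includes $\theta_t(q)$ for $t=(w(c,\varepsilon),c,\varepsilon)$. Conversely, let the repair include $\mu(q)$. For each atom $H$, choose $t_H$ with $\mu(H)=\theta_{t_H}(H)$. Consecutive atoms of a witness for $F\att G$ share a variable outside $Z_2$, so $t_F$ and $t_G$ have the same color. Likewise, a witness for $G\att F$ shows that they have the same vertex. Writing $t_G=(v,c,\varepsilon)$, we get $w(c,\varepsilon)=v$ and $\chi(v)=c$. This proves the claim.

Hence a falsifying repair exists exactly when there is a coloring $\chi$ such that, for every color $c$, every edge has an endpoint not colored $c$. This says that the graph is 3-colorable.
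\end{proof}

\end{document}
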